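# When Do Small Violations Mean a Nearly Correct Run? Robust Declare Specifications of Workflow Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Every safe and sound Workflow net can be translated into a Declare specification with the same runs, and the resulting constraints have been proposed as a tool to diagnose deviations. Equivalence, however, says little about traces that deviate. We ask whether a trace that nearly satisfies each constraint must be nearly a run. For the known translation it need not: a trace can be one edit away from every constraint and arbitrarily far from the net. We call a specification *$\kappa$-robust* if the alignment cost of every trace is at most $\kappa$ times the largest cost of repairing a single constraint. For nets with $n$ nodes and no self-loops, with transitions as symbols, we prove three results.

1. Adding $O(n)$ standard branched Declare constraints makes the translation $O(n^2)$-robust on nets built by nesting state machines and acyclic marked graphs. No finite set of templates achieves a smaller order on this class.
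2. On a sound free-choice net, either the same specification is $O(n^5)$-robust, or no equivalent specification over the standard templates is robust for any $\kappa$. A Helly property of the loops separates the two cases, and deciding it is coNP-hard.
3. No finite set of templates yields robust specifications for all sound free-choice nets.

**Keywords:** Workflow nets, Declare, Linear Temporal Logic on finite traces, Conformance checking, Edit distance

## 1 Introduction

An imperative process model describes how a case may proceed, whereas a declarative one lists rules that the case must respect. Barbaro, Varricchione, Montali and Di Ciccio [1] connected the two styles exactly. They turn each place of a safe and sound Workflow net into one Declare constraint, using three templates that they call spells, and prove that the constraints accept precisely the runs of the net. They then check the constraints one at a time against an event log to find out where it departs from the net.

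This application concerns traces that are *not* runs. For those, equivalence only promises that some constraint fails. An analyst would expect more: if every constraint is nearly satisfied, the trace should be nearly a run. The usual measure of nearness is the alignment cost, the number of insertions and deletions needed to repair the trace [2]. The expectation already fails on the running example of [1]. A trace that traverses its loop backwards $k$ times needs at least $k$ edits to become a run, but at most one edit to satisfy any given constraint.

We therefore ask which nets have a *robust* specification, in which the repair costs of the individual constraints determine the alignment cost up to a factor independent of the trace. We answer this for sound free-choice nets without self-loops. One specification, computable in polynomial time with two more spells, is robust whenever any specification over the standard templates is. That happens exactly when loops that are compatible two at a time are compatible all together, and the factor is then polynomial. For structured nets, which include the usual block-structured ones, the factor is $O(n^2)$, and this order is optimal for every finite repertoire of templates.

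Section 2 fixes the background and defines robustness. Section 3 presents the algorithm and proves its guarantees. Section 4 establishes the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Background

### 2.1 LTL$_f$-based declarative specifications

A *trace* is a finite word, and a *factor* is a contiguous subword. We use LTL$_f$ [3] with past operators, with exactly one symbol per instant. A *template* is a formula with parameters, and a *repertoire* is a set of templates. As in [1], a *constraint* assigns to each parameter a nonempty set of symbols, read as a disjunction. These sets may overlap. A *specification* is a finite set of constraints, read as a conjunction. We write $L(c)$ for the set of traces that satisfy a constraint $c$.

| Template | Formula |
|---|---|
| AtMostOne$(x)$ | $\mathbf G(x\to\neg\mathbf X\mathbf F x)$ |
| End$(x)$ | the last symbol is in $x$ |
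| AltPrecedence$(y,x)$ | $\mathbf G(x\to\mathbf Y(\neg x\,\mathbf S\,y))$ |
| AltResponse$(x,y)$ | $\mathbf G(x\to\mathbf X(\neg x\,\mathbf U\,y))$ |
| NotSuccession$(x,y)$ | $\mathbf G(x\to\neg\mathbf F y)$ |

*Table 1. The three spells of [1], followed by the two that we add.*

By the *standard repertoire* (see [4]) we mean the following templates.

- **Group A:** Init, End, Choice, Response, Precedence, the alternate and chain variants of Response, Precedence and Succession, NotSuccession, and NotChainSuccession.
- **Group B:** the cardinality templates (at least, at most, or exactly $k$ occurrences), RespondedExistence, CoExistence, Succession, NotCoExistence, and ExclusiveChoice.

A constraint of Group A has a deterministic automaton with at most two states besides a rejecting trap. For the alternate templates, for instance, the state records whether the last symbol from either parameter belongs to the first one.

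### 2.2 Workflow nets

A *Workflow net* [5] is a Petri net $N=(P,T,F)$ with a source place $\iota$ without inputs and a sink place $o$ without outputs, in which every node lies on a path from $\iota$ to $o$. We put $n=|P|+|T|$, and write ${}^\bullet x$ and $x^\bullet$ for the inputs and outputs of a node $x$. We write $M[\sigma\rangle M'$ if firing $\sigma$ leads from $M$ to $M'$, and $M\to^*M'$ if some $\sigma$ does. A set of places is identified with the marking that puts one token on each of them. A marking is *reachable* if $\{\iota\}$ leads to it. A *run* leads from $\{\iota\}$ to $\{o\}$, and $L(N)\subseteq T^*$ is the set of runs.

The net is *safe* if no reachable marking has two tokens on one place. It is *sound* if every reachable marking leads to $\{o\}$, no other reachable marking marks $o$, and every transition can fire at some reachable marking. **Throughout, nets are safe and sound and have no self-loops**, that is, ${}^\bullet t\cap t^\bullet=\emptyset$ for all $t\in T$. As in [1], the symbols of a trace are the transitions themselves.

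Let $M_p=\{p\}$ for a place and $M_t={}^\bullet t$ for a transition. Two nodes are *concurrent*, written $x\parallel y$, if some reachable marking is at least $M_x+M_y$. A *clique* is a set of pairwise concurrent places. Every reachable marking is a clique, but a clique need not be contained in a reachable marking.

We write $t\rightsquigarrow t'$ if some run has an occurrence of $t$ before an occurrence of $t'$. A transition is *repeatable* if $t\rightsquigarrow t$. The *diameter* $D$ is the largest length of a shortest firing sequence from $M$ to $M'$, over all reachable $M$ and all $M'$ with $M\to^*M'$.

A specification is *equivalent* to $N$ if the traces satisfying it are exactly the runs. We build on the following result.

**Fact 1** ([1, Theorem 1]). *The specification $K_0(N)$ consisting of* AtMostOne$(\iota^\bullet)$, End$({}^\bullet o)$, *and* AltPrecedence$({}^\bullet p,p^\bullet)$ *for every other place $p$ is equivalent to $N$.*

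### 2.3 Free-choice nets

A net is *free-choice* if any two transitions have equal or disjoint presets. The next two facts hold for sound free-choice Workflow nets. They follow from the cited theorems, since connecting $o$ back to $\iota$ gives a live and bounded system [5].

**Fact 2** (S-coverability [6]). *The places can be covered by sets, which we call* threads, *with the following properties. Each thread contains $\iota$ and $o$. Each transition has either exactly one input and one output place in a given thread, or none. From every place of a thread, a path within the thread leads to $o$.*

We fix such a cover. The *domain* $\operatorname{dom}(t)$ is the set of threads that meet ${}^\bullet t$, so transitions with the same preset have the same domain. A reachable marking has exactly one token in each thread, and a clique has at most one.

**Fact 3** (Kovalyov and Esparza [7]). *The relation $\parallel$ is computable in polynomial time. If a node $x$ is concurrent with every input place of a transition $t$, then $x\parallel t$.*

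Together with safety, this shows that firing a transition at a clique yields a clique. Applied twice, it shows that two transitions with disjoint presets that are enabled at a clique are concurrent.

**Fact 4** (Shortest Sequence Theorem [6]). *In a live and safe free-choice system with $k$ transitions, every reachable marking can be reached in at most $k(k+1)(k+2)/6$ steps.*

We will also *drive* a token along a path of the net. Suppose that a reachable marking has a token on $p\ne o$. By soundness, we can enable a consumer of $p$ without moving that token. By free choice, all consumers of $p$ are then enabled, so we can fire the one on the path and continue from its output place on the path.

### 2.4 Robust specifications

Let $d(\sigma,L)$ be the least number of insertions and deletions that turn $\sigma$ into a word of $L$. For a specification $K$ equivalent to $N$, put

$$\delta_K(\sigma)=\max_{c\in K}d(\sigma,L(c)).$$

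Every run satisfies every constraint, so $\delta_K(\sigma)\le d(\sigma,L(N))$.

**Definition 1 (Robustness).** An equivalent specification $K$ is *$\kappa$-robust* if $d(\sigma,L(N))\le\kappa\,\delta_K(\sigma)$ for all $\sigma\in T^*$. It is *robust* if it is $\kappa$-robust for some $\kappa$.

Replacing the maximum by a sum would not change which specifications are robust.

**Example 1.** The running example of [1] has eight inner places. Written as producers $\to$ consumers, they are

$$\{a,w\}\to b,\quad b\to\{c,d\},\quad\{c,d\}\to e,\quad e\to f,\quad e\to g,\quad f\to u,\quad g\to u,\quad u\to\{v,w\}.$$

Runs start with $a$ and end with $v$, and one round of the loop is $bcefguw$. Let $\sigma_k=a\,(wugfecb)^k\,v$. Each inner place sees one producer and one consumer per reversed round. These alternate, so one insertion at the front repairs its constraint. Thus $\delta_{K_0}(\sigma_k)=1$ for $k\geq 1$. No run has the factor $wu$, so $d(\sigma_k,L(N))\ge k$. Hence $K_0(N)$ is not robust.

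## 3 Synthesis of robust specifications from Workflow nets

In Example 1, each place behaves correctly on its own, but the places jointly simulate a loop with too many tokens. We add constraints that relate each place to the transitions that cannot fire while it is marked. Let

$$E_p=\{t\in T\setminus{}^\bullet p : t\text{ is not concurrent with }p\}.$$

In a run, $p$ is empty after every symbol of $E_p$. By safety and the absence of self-loops, $p^\bullet\subseteq E_p$.

> **Algorithm 1.** *Input:* a net $N$. *Output:* a specification $K(N)$.
>
> 1. Start with $K_0(N)$. Let $R$ be the set of repeatable transitions.
> 2. For each $t\notin R$, add AtMostOne$(t)$.
> 3. For each $t\in R$, add NotSuccession$(t,\{t':t\not\rightsquigarrow t'\})$.
> 4. For each place $p$ with a consumer in $R$, add the *guard*
> $$\text{AltResponse}\big(E_p\cap R,\ ({}^\bullet p\cup E_p)\setminus(p^\bullet\cap R)\big).$$

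The guard says that once $p$ is known to be empty, its repeatable consumers must wait for a producer. In Example 1, the guard of the place $\{a,w\}\to b$ forbids the factor $cb$, so it needs at least $k$ edits on $\sigma_k$.

Whether $K(N)$ is robust depends on whether pairwise information about the net suffices.

**Definition 2 (Helly properties).** An *item* is a set of places. A *schedule* is a sequence $(X_1,\dots,X_m)$ of sets of items, and its *entries* are the pairs $(H,j)$ with $H\in X_j$. It is *feasible* if there are reachable markings $M_1\to^*\dots\to^*M_m$ such that $M_j$ contains every item of $X_j$. It is *pairwise feasible* if retaining any one or two entries gives a feasible schedule.

A *hub* is the preset $H$ of a transition such that $H[z\rangle H$ for some nonempty $z$. The net is *place-Helly* if every pairwise feasible schedule of single places is feasible. It is *hub-Helly* if the same holds for schedules of hubs.

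A hub is a point at which a loop has gathered all its tokens. Every place-Helly net is hub-Helly.

**Definition 3 (Structured nets).** The *structured* nets form the least class that contains the net with a single transition and is closed under two constructions. The substituted nets are called *blocks*.

- **(S)** Take a Workflow net in which every transition has one input and one output place. Replace each transition by a structured net, identifying its source and sink with those two places.
- **(M)** Take an acyclic Workflow net in which every place has at most one producer and one consumer. Replace some inner places by structured nets, whose source inherits the producer and whose sink inherits the consumer.

Structured nets are safe, sound and free-choice. They include the nets built from sequence, choice, parallel and loop blocks, such as the one in Example 1.

**Theorem 1.** *If $N$ is a safe, sound, place-Helly net without self-loops, then $K(N)$ is $4nD$-robust. If $N$ is a structured net without self-loops, then $K(N)$ is $8n^2$-robust.*

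**Theorem 2.** *For a sound free-choice Workflow net $N$ without self-loops, the following are equivalent.*

1. *Some equivalent specification over the standard repertoire is robust.*
2. *$N$ is hub-Helly.*
3. *$K(N)$ is $4n^2D$-robust.*

*Moreover, $D=O(n^3)$, so the factor in (3) is $O(n^5)$.*

### 3.1 From repairs to clash-free pieces

**Lemma 1.** *$K(N)$ is equivalent to $N$.*

*Proof.* By Fact 1, it suffices to show that runs satisfy the added constraints. This is immediate for Steps 2 and 3. For the guard of $p$, consider an occurrence of $e\in E_p\cap R$ in a run. By soundness, the last symbol of the run lies in $E_p\setminus R$. So there is a first symbol $g\in{}^\bullet p\cup E_p$ after $e$. The place $p$ is empty from $e$ until $g$, hence $g\notin p^\bullet$. Thus $g$ belongs to the second parameter, and no symbol strictly between $e$ and $g$ belongs to the first. ∎

A *clash* on $p$ is a word $evt$ with $e\in E_p$, $t\in p^\bullet$, and no symbol of ${}^\bullet p$ in $v$. A word is *clash-free* if none of its factors is a clash. A word is *ordered* if $t\rightsquigarrow t'$ whenever $t$ occurs before $t'$ in it.

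**Lemma 2.** *Let $\delta=\delta_{K(N)}(\sigma)\ge1$. One can erase at most $2n\delta$ positions of $\sigma$ so that the rest is an ordered concatenation of fewer than $2n\delta$ nonempty clash-free words, called* pieces.

*Proof.* Fix an optimal repair of $\sigma$ for each constraint of Steps 2–4. Mark every position that one of these repairs deletes. For every insertion, mark the position of $\sigma$ just before it, if there is one. A transition $t\notin R$ now has at most one unmarked occurrence, and we mark that too. There are at most $(|P|+2|T|)\delta\le(2n-2)\delta$ marks. Erase the marked positions, and let the pieces be the maximal unmarked factors. They contain only symbols of $R$.

All unmarked positions survive each repair, so the constraints of Step 3 show that the concatenation is ordered. Each piece also survives each repair as a factor. Suppose that a piece contains a clash $evt$ on $p$. Taking a shortest one, we may assume that $v$ has no symbol of $E_p$. Then $e$ activates the guard of $p$, and no symbol of $v$ lies in its second parameter. The symbol $t$ lies in the first parameter and not in the second. So the repaired trace violates the guard, a contradiction. ∎

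For a word $w$, let $I(w)$ be the set of places that have a consumer in $w$ with no producer before it.

**Lemma 3.** *If $w$ is clash-free, then $I(w)$ is a clique and $w$ can be fired from it.*

*Proof.* Since $p^\bullet\subseteq E_p$, any two consumers of $p$ in $w$ have a producer between them. The first consumer is served by a producer or by $I(w)$. So $w$ can be fired.

Let $p,q\in I(w)$ be distinct, with first consumers $t$ and $t'$. If these are the same occurrence, then $p\parallel q$ because $t$ is not dead. Otherwise, say that $t$ comes first. No producer of $q$ precedes $t'$, so clash-freeness gives $t\notin E_q$. As $t\notin{}^\bullet q$, we get $t\parallel q$, and hence $p\parallel q$. ∎

We will use the following observation twice. Suppose that erasing $h$ positions of $\sigma$ leaves $w_1\cdots w_m$, and that some run has the form $g_0w_1g_1\cdots w_mg_m$. Each $g_j$ can be replaced by a shortest sequence between the same markings. Therefore

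$$d(\sigma,L(N))\le h+(m+1)D.\tag{1}$$

### 3.2 Place-Helly and structured nets

**Lemma 4.** *Every structured net is place-Helly and has $D\le2|T|$.*

*Proof.* We use induction on the construction. The net with one transition is immediate. Consider a pairwise feasible schedule of places, and drop its empty sets.

In case (S), a reachable marking is either a single place of the outer net or a marking strictly inside one block. So each $X_j$ is one outer place or a clique inside one block. Group together consecutive sets that lie inside the same block. If the block lies on a cycle of the outer net, realize each set of the group in a separate pass through the block, by induction. Otherwise, runs pass through the block at most once. The group is then pairwise feasible within the block, and by induction one pass realizes it. Pairwise feasibility provides an outer path from each group to the next.

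In case (M), regard the unreplaced places as trivial blocks. Every run passes through each block exactly once. By induction, choose for each block a pass that realizes its entries, with the entries of index $j$ realized at time $j$. If a block $B$ precedes $B'$ in the outer net, pairwise feasibility makes all indices in $B$ strictly smaller than all indices in $B'$. Fire each outer transition at time $\ell+\frac12$, where $\ell$ is the largest index in a block preceding it, or $0$ if there is none. Break ties in topological order. Every block then starts before its first entry and ends after its last, so the passes combine into one run.

For the diameter, we also show that every reachable marking is within $|T|$ steps from $\{\iota\}$ and within $|T|$ steps of $\{o\}$. In case (M), shorten the part of a firing sequence inside each block, and note that each outer transition fires at most once. In case (S), a sequence that stays within one pass of one block is shortened by induction. Any other sequence can be replaced by one that finishes the current block, follows a simple outer path, and enters the target block. All three bounds follow. ∎

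*Proof of Theorem 1.* Let $\delta=\delta_{K(N)}(\sigma)$. If $\delta=0$, then $\sigma$ is a run by Lemma 1. Otherwise, let $w_1,\dots,w_m$ be the pieces of Lemma 2. The schedule

$$(\{\iota\},I(w_1),\dots,I(w_m)),$$

with single places as items, is pairwise feasible. For entries with the same index, this is Lemma 3. For $p\in I(w_j)$ and $q\in I(w_{j'})$ with $j<j'$, their consumers in these pieces satisfy $t\rightsquigarrow t'$, so some run marks $p$ and later $q$. Finally, every place can be marked starting from $\{\iota\}$.

We show by induction on $m$ that if $M$ is reachable and $(M,I(w_1),\dots,I(w_m))$ is pairwise feasible, then some firing sequence from $M$ contains $w_1,\dots,w_m$ as consecutive disjoint factors, possibly with other symbols between them. The Helly property gives reachable markings $M_0\to^*M_1\to^*\dots\to^*M_m$ with $M_0\supseteq M$ and $M_j\supseteq I(w_j)$. We have $M_0=M$, since otherwise completing $M$ to $\{o\}$ would leave surplus tokens.

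Fire $w_1$ from $M_1$ to obtain $M'$. Let $p\in M'$ and $q\in I(w_j)$ with $j\ge2$. If $p\in M_1$, this pair of entries is feasible because $M_1\to^*M_j$. Otherwise $p$ is an output of a symbol of $w_1$, and the pair is feasible because the concatenation is ordered. So $(M',I(w_2),\dots,I(w_m))$ is pairwise feasible, and the induction continues.

By soundness, the resulting sequence extends to a run. Inequality (1) gives $d(\sigma,L(N))\le2n\delta+2n\delta D\le4nD\delta$. The second claim follows from Lemma 4. ∎

### 3.3 Free-choice nets: the Helly property is sufficient

In this subsection and the next, $N$ is free-choice. A clash-free word may now start from a clique that no reachable marking contains. We show that it nevertheless consists of few segments, each running inside loops of the net.

**Lemma 5.** *If $tvt'$ can be fired from a clique, then $t\parallel t'$ or there is a nonempty path from $t$ to $t'$. In either case, $t\rightsquigarrow t'$.*

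*Proof.* Suppose that there is no such path, and let $M$ be the clique. Let $v_1$ consist of the symbols of $v$ to which no nonempty path leads from $t$. Within $tv$, the input places of the symbols of $v_1t'$ receive tokens only from $v_1$. Hence $v_1t'$ can be fired from $M-{}^\bullet t$. Firing $v_1$ from $M$ thus gives a clique containing ${}^\bullet t+{}^\bullet t'$, and $t\parallel t'$ by Fact 3.

Concurrency clearly implies $t\rightsquigarrow t'$. If there is a path, fire $t$ at a reachable marking and drive a token along the path. ∎

The next lemma is the domination property known from sound negotiations [8]. We include a proof for nets.

**Lemma 6.** *Every closed walk of $N$ contains a transition whose domain includes the domains of all transitions on the walk.*

*Proof.* Drive a token around the walk until a marking recurs at the end of a lap. This gives a reachable $M$ and a sequence $M[z\rangle M$ containing all transitions of the walk. Let $Q$ be the set of input places of the symbols of $z$. It also contains their output places, and $o\notin Q$. Call two threads *related* if both lie in the domain of some symbol of $z$.

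Let $\theta$ be a thread that meets $Q$. Take a path within $\theta$ from $Q$ to $o$. Let $q$ be its last place in $Q$, and let $s_\theta$ be a symbol of $z$ that consumes $q$. We claim that every thread $\theta'$ related to $\theta$ lies in $\operatorname{dom}(s_\theta)$.

Suppose not, and call a transition *shared* if its domain contains both threads. In $zzz$, take an occurrence of $s_\theta$ in the middle copy. Let $t$ be the last shared symbol before it and $t'$ the first after it. Starting from the marking after $t$, give the two tokens finite itineraries:

- the token of $\theta$ follows its moves in $zzz$ up to that occurrence of $s_\theta$, and then follows the chosen path from $q$ to $o$;
- the token of $\theta'$ follows its moves in $zzz$ and stops in front of $t'$.

The second token stays in $Q$, so the marking is never final. By soundness, we can therefore enable a consumer $g$ of one of the two tokens without moving either. If $g$ were shared, it would consume the second token, so ${}^\bullet g\subseteq Q$ by free choice. But every place of $Q$ on the first itinerary has a consumer that is not shared, which contradicts free choice.

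So $g$ is not shared. The token that it consumes is then neither on $o$ nor in front of $t'$, and by free choice we can fire the next transition of its itinerary instead of $g$. This can be repeated forever, although the itineraries are finite. The claim follows.

The threads related to $\theta$ are thus exactly those in $\operatorname{dom}(s_\theta)$, and they are related to each other. So relatedness is an equivalence whose classes are the sets $\operatorname{dom}(s_\theta)$. Consecutive transitions on the walk share a thread, so all their domains lie in one class $\operatorname{dom}(s)$. When $s$ fires in $z$, it consumes the token of every thread of that class, including the driven token. Hence $s$ lies on the walk. ∎

**Lemma 7.** *Let $\alpha u$ be fireable from a clique, where $u$ is nonempty and every symbol of $u$ occurs in $\alpha$. There is a set $X$ of pairwise disjoint hubs, each the preset of a symbol of $\alpha$, whose union $H$ has the following properties.*

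1. *The word $u$ is a factor of a firing sequence from $H$ to $H$.*
2. *Some clique containing $H$ leads to, and can be reached from, both the marking after $\alpha$ and the marking after $\alpha u$.*

*Proof.* Let $G$ be the subnet formed by the symbols of $\alpha$ and their adjacent places. Each thread carries at most one token, so the symbols of $\alpha u$ that involve a given thread trace a walk in $G$. If two symbols of $u$, possibly equal, share a thread, then each occurs in $\alpha$ before the other occurs in $u$. They therefore lie on a common closed walk of $G$.

Let $C$ be a strongly connected component of $G$ that contains a symbol of $u$. By Lemma 6, it contains a transition $s$ whose domain $\Delta$ includes the domains of all transitions of $C$. Call a transition *internal* if its domain is contained in $\Delta$. Call it *crossing* if its domain meets $\Delta$ without being contained in it. Fix an occurrence of $s$ in $\alpha$, and let $\beta$ be the suffix of $\alpha u$ that starts there. Just before $\beta$, the tokens in the threads of $\Delta$ are exactly ${}^\bullet s$.

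*Claim. The word $\beta$ has no crossing symbol, and its internal symbols form a prefix of a firing sequence of internal transitions from ${}^\bullet s$ to ${}^\bullet s$.*

Call a position of $\beta$ *tainted* if its symbol is crossing or shares a thread with an earlier tainted position. Let $V$ be the subsequence of untainted internal positions. For each thread of $\Delta$, it retains an initial segment of that thread's moves. Hence ${}^\bullet s\,[V\rangle\,Y$ for some marking $Y$.

No position with a symbol in $C$ is tainted. Otherwise, a walk in $G$ would lead from $s$ through a crossing transition back to $C$. That transition would belong to $C$, whose transitions are all internal.

Let $t$ be the last symbol of $u$ in $C$, and let $p$ be an output place of $t$ in $C$. No later symbol shares a thread with $t$, so $p\in Y$. Now take a reachable marking of $N$ that contains ${}^\bullet s$ and fire $V$. Drive the token on $p$ along a path in $C$ to $s$, and stop when $s$ is enabled. Call the driving sequence $\gamma$.

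Suppose that $\gamma$ contains a crossing transition $e$, and pick a thread in $\Delta\cap\operatorname{dom}(e)$. During $V\gamma$, the token of this thread traces a closed walk through $s$ and $e$. By Lemma 6, this walk contains a transition $g$ with $\operatorname{dom}(g)\supsetneq\Delta$. Being crossing, $g$ occurs in $\gamma$. It consumes all tokens in the threads of $\Delta$, including the driven one. But the driven token is consumed only by transitions of $C$, a contradiction. So $\gamma$ has no crossing transition, and its internal symbols form a sequence $\gamma'$ with $Y[\gamma'\rangle\,{}^\bullet s$.

Finally, suppose that $\beta$ has a crossing symbol, and let $e$ be the first. It takes the token of some thread of $\Delta$ from a place $q$. The sequence $V$ retains exactly the moves of that thread before $e$, so $q\in Y$. Since $\gamma's$ consumes every token of $Y$, the place $q$ has an internal consumer. By free choice, this consumer has the same domain as $e$, a contradiction. Thus $V$ consists of all internal symbols of $\beta$, and $V\gamma'$ proves the claim. In particular, ${}^\bullet s$ is a hub.

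Apply this construction to every component $C$ that contains a symbol of $u$, and order the components by the chosen occurrences of their transitions $s_C$. If $\Delta_C$ meets $\Delta_{C'}$ for a later $C'$, the claim gives $\Delta_{C'}\subseteq\Delta_C$. Discard every such $C'$. The remaining domains are pairwise disjoint, and every symbol of $u$ is internal for one of them. Let $X$ consist of the corresponding hubs.

The cycles $V\gamma'$ of these hubs act on disjoint sets of places. From $H$, first fire their parts that come from $\alpha$, then $u$, and then all the sequences $\gamma'$. This returns to $H$ and proves (1). On the threads involved, the markings just before and after $u$ in this cycle agree with the markings after $\alpha$ and $\alpha u$. Adding the tokens on the other threads, which $u$ does not touch, proves (2). The marking containing $H$ is a clique by Fact 3. ∎

*Proof of Theorem 2, (2)⇒(3).* As before, assume $\delta=\delta_{K(N)}(\sigma)\ge1$, and take the pieces of Lemma 2. In each piece, also erase the first occurrence of every symbol. In total, at most $2n^2\delta$ positions are erased, and fewer than $2n^2\delta$ nonempty segments $u_1,\dots,u_m$ remain. By Lemma 3, we can apply Lemma 7 to each $u_j$, taking as $\alpha$ the whole prefix of its piece before $u_j$. Let $X_j$ be the resulting set of hubs.

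The schedule $(X_1,\dots,X_m)$ is pairwise feasible. Two hubs in one $X_j$ are disjoint and lie in a clique, so Fact 3 applies. Now let $H\in X_j$ and $H'\in X_{j'}$ with $j<j'$. It suffices to find transitions $s\rightsquigarrow s'$ with presets $H$ and $H'$.

- If the segments belong to different pieces, such transitions occur in the respective pieces, and the concatenation of the pieces is ordered.
- If they belong to the same piece, Lemma 7(2) shows that a clique containing $H$ leads to a clique containing $H'$. We may begin by firing a cycle at $H$, whose first transition has preset $H$ by free choice. Lemma 5 then applies.

By the Helly property, some run passes in order through markings that contain the hubs of $X_1,\dots,X_m$. At these markings, insert the cycles of Lemma 7(1). The new run contains $u_1,\dots,u_m$ as disjoint factors in this order. Inequality (1) gives $d(\sigma,L(N))\le4n^2D\delta$.

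To bound $D$, let $M\neq\{o\}$ be reachable. Keep only the transitions that can fire and the places that can be marked starting from $M$, and add a restart transition from $o$ to the places of $M$. With initial marking $M$, this is a live and safe free-choice system. If $M\to^*M'$, Fact 4 gives a sequence of length $O(n^3)$ from $M$ to $M'$. Its suffix after the last restart is such a sequence in $N$. ∎

### 3.4 Free-choice nets: the Helly property is necessary

The implication (3)⇒(1) is immediate from Lemma 1, so one implication remains.

*Proof of Theorem 2, (1)⇒(2).* Let $(X_1,\dots,X_m)$ be a schedule of hubs that is pairwise feasible but not feasible, with no empty $X_j$. For each hub $H$, fix a nonempty cycle $H[z_H\rangle H$. Its first transition has preset $H$. Let $w_j$ be the concatenation of the words $z_H$ for $H\in X_j$, and put

$$\sigma_k=w_1^k\cdots w_m^k.$$

Then $d(\sigma_k,L(N))\ge k$. Indeed, fewer than $k$ edits leave an intact copy of every $w_j$. A marking that enables $w_j$ contains all hubs of $X_j$, because each $z_H$ leaves the marking unchanged. So a run with these copies would make the schedule feasible.

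Pairwise feasibility has two consequences.

**(a)** *The word $\sigma_k$ is ordered.* Given two of its symbols, take a run that realizes their two entries and insert the two cycles.

**(b)** *If $avb$ is a factor of $w_j^k$, then some run has a factor $av'b$ with $v'$ a subsequence of $v$.* If $a$ and $b$ come from the same hub $H$, erase the symbols of the other hubs to get a factor of $z_H^k$. If they come from different hubs, these are disjoint and lie in one reachable marking. The two cycles can then be interleaved so that $b$ directly follows $a$.

Let $c$ be a standard constraint that all runs satisfy. We show that $d(\sigma_k,L(c))$ is bounded independently of $k$. This rules out every robust specification.

Suppose that $c$ is in Group A. Take its minimal automaton without the trap state. Every symbol is defined at some state, because no transition is dead. No symbol swaps the two states, because LTL$_f$ languages are star-free [3] and their minimal automata are counter-free [9]. So every symbol acts as the identity or has a one-element image.

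- *The automaton is strongly connected.* If $w_j^k$ could not be read from any state, it would have a factor $avb$ in which $v$ consists of identity symbols and $b$ is undefined at the unique image of $a$. The word $av'b$ from (b) could not be read either, although it is a factor of a run. Hence each $w_j^k$ labels a path, and at most $m+1$ insertions connect these paths into an accepting one.
- *The automaton has an initial state $0$ and a state $1$ from which $0$ cannot be reached.* Then $1$ is accepting. If $a$ does not loop at $0$ and $b$ does not loop at $1$, no accepted word has $a$ before $b$. By (a), all symbols after the first one that does not loop at $0$ therefore loop at $1$. Replace that symbol by one leading from $0$ to $1$, or append such a symbol if there is none to replace. This takes at most two edits.

Suppose that $c$ is in Group B.

- Symbols of $\sigma_k$ can occur arbitrarily often in a run, so none is subject to an upper cardinality bound. A cardinality constraint is repaired by appending the required symbols.
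- For RespondedExistence, CoExistence and Succession, let $\rho$ be a run containing a symbol of the first parameter. Then $\rho\sigma_k\rho$ satisfies $c$.
- For NotCoExistence and ExclusiveChoice, (a) shows that $\sigma_k$ does not contain symbols of both parameters. At most one insertion is needed. ∎

**Space and time complexity.** The specification $K(N)$ has at most $2|P|+|T|$ constraints. For a free-choice net, Lemma 5 shows that $t\rightsquigarrow t'$ holds exactly when $t\parallel t'$ or a nonempty path leads from $t$ to $t'$. By Fact 3, Algorithm 1 therefore runs in polynomial time on such nets. Each of its constraints has a two-state automaton, so dynamic programming [10] computes $\delta_{K(N)}(\sigma)$ in time $O(n|\sigma|)$ after preprocessing.

## 4 Limits of finite repertoires

One might hope to improve the factor, or to remove the Helly condition, by designing better templates. Finitely many templates cannot do either.

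**Theorem 3.** *Let $\mathit{Rep}$ be any finite repertoire of LTL$_f$ templates, with branching allowed.*

1. *There are $\varepsilon>0$ and arbitrarily large structured nets without self-loops for which no equivalent specification over $\mathit{Rep}$ is $\kappa$-robust with $\kappa<\varepsilon n^2$.*
2. *Some sound free-choice Workflow net without self-loops has no robust equivalent specification over $\mathit{Rep}$.*

*Proof.* Choose $r$ and $s$ so that every template has at most $r$ parameters and an automaton with at most $s$ states over the alphabet $\{0,1\}^r$. Fix a constraint $c$ over $\mathit{Rep}$ that all runs satisfy. The *color* of a symbol records which parameters of $c$ contain it. Whether a trace satisfies $c$ depends only on its sequence of colors.

Suppose that $\sigma$ has the same colors as $w_1\cdots w_k$, and that some run has the form $g_0w_1g_1\cdots w_kg_k$. The automaton of $c$ accepts this run. Cutting out loops shortens each $g_j$ to fewer than $s$ symbols. Inserting the shortened words into $\sigma$ gives

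$$d(\sigma,L(c))\le(k+1)s.\tag{2}$$

*Part 1.* Take a loop whose body is a parallel block with $m$ branches and whose way back is a sequence of $m$ transitions. Branch $i$ is a path through two inner places $p_i$ and $q_i$, in that order. Attach a cycle $x_i$ of two transitions to $p_i$, and a cycle $y_i$ of two transitions to $q_i$. This net is structured and has $\Theta(m)$ nodes. Consider

$$\sigma=y_1^mx_1^m\;y_2^mx_2^m\cdots y_m^mx_m^m.$$

In the section $y_i^mx_i^m$, a repair either deletes all symbols of one of the two cycles, or keeps a symbol of $y_i$ before a symbol of $x_i$. In the second case, it must insert the whole way back between them. Each section thus costs at least $m$, and $d(\sigma,L(N))\ge m^2$.

Color each branch by the colors of the four symbols of its cycles. There are at most $C=2^{4r}$ branch colors. For each color with at least two branches, pick two of them, $i\neq i'$. Replace every $x$-cycle of a branch of that color by $x_i$, and every $y$-cycle by $y_{i'}$. This does not change the colors of $\sigma$. For each branch $i$ that is alone in its color, cut the new word between $y_i^m$ and $x_i^m$.

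We obtain at most $C+1$ words, none of which uses both cycles of any branch. Each can therefore be fired during one round of the outer loop, and some run contains them all in order. By (2), $d(\sigma,L(c))\le(C+2)s$. This holds for every constraint of an equivalent specification, so $\kappa\ge m^2/((C+2)s)$.

*Part 2.* Let $W_m$ have places $p_i,q_i$ and a transition from $p_i$ to $q_i$ for $1\le i\le m$. Attach a cycle $x_i$ of two transitions to each $p_i$. For each $j$, an initial transition consumes $\iota$ and marks $q_j$ and all $p_i$ with $i\ne j$. A final transition consumes all $q_i$ and marks $o$. For $m\ge2$, this net is sound and free-choice. Any $m-1$ of its cycles can be active together, but no run uses all $m$.

Let $\sigma_k=(x_1\cdots x_m)^k$. Every repair must delete all symbols of one cycle, so $d(\sigma_k,L(W_m))\ge2k$. If $m>2^{2r}$, two cycles have the same colors. Replacing one by the other turns $\sigma_k$ into a factor of a run. By (2), $d(\sigma_k,L(c))\le2s$ for all $k$. ∎

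For the standard repertoire, $W_3$ already suffices. Its hubs $\{p_1\},\{p_2\},\{p_3\}$ are concurrent in pairs but not jointly, so Theorem 2 applies. Recognizing such obstructions is hard in general, even though Algorithm 1 produces a robust specification whenever a standard one exists.

**Theorem 4.** *It is coNP-hard to decide whether a sound free-choice Workflow net without self-loops has a robust equivalent specification over the standard repertoire.*

*Proof.* We reduce from the tautology problem for formulas in disjunctive normal form, with consistent terms and variables $v_1,\dots,v_m$, where $m\geq2$. If some assignment to two variables contradicts every term, the formula is not a tautology, and we output $W_3$.

Otherwise, build a branch for each variable $v_i$, with places $r_i,p_i^0,p_i^1,q_i$. For $b\in\{0,1\}$, add transitions from $r_i$ to $p_i^b$ and from $p_i^b$ to $q_i$, and attach a cycle of two transitions to $p_i^b$. Each term gives an initial transition. In branch $i$, it marks $p_i^b$ if the term sets $v_i=b$, and $r_i$ if the term omits $v_i$. A final transition consumes all $q_i$. After unreachable nodes are removed, the net is sound and free-choice. Its hubs are the single places on the cycles.

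Suppose that an assignment $(b_1,\dots,b_m)$ falsifies the formula. The schedule whose only set consists of the hubs $\{p_i^{b_i}\}$ is pairwise feasible, by our first test, but not feasible.

Suppose instead that the formula is a tautology. A pairwise feasible schedule uses at most one cycle of each branch, and at most one place of that cycle at each index. Extend its choice of cycles to an assignment, and start with a term that this assignment satisfies. The tokens can enter the chosen cycles and move around them independently, which realizes the schedule.

So the net is hub-Helly exactly when the formula is a tautology, and Theorem 2 concludes the proof. ∎

## 5 Related work

The closest work is the translation of Barbaro et al. [1], which we extend and whose equivalence theorem we use. Another recent approach derives branched Declare constraints from the directly-follows relation of a sound free-choice net [11]. Checking traces against pairwise relations of a model goes back at least to behavioral profiles [12], and alignments against Declare models are due to de Leoni et al. [13]. Our question concerns how the costs of the separate constraints compare with the cost for the net.

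Decomposed conformance checking makes a similar comparison for fragments of a net. Van der Aalst [14] shows that suitably weighted costs of the fragments bound the alignment cost from below. Later methods merge fragments whose alignments disagree [15], or recombine the alignments of S-components [16]. To our knowledge, these methods give no converse bound by a factor that is independent of the trace. Theorems 1 and 2 give such a bound for constraints with two states, and Theorem 2 says when one exists. The effect in Example 1 resembles token flooding in token-based replay [17]. Schwanen et al. [18] classify the complexity of optimal alignments, which are computable in polynomial time for process trees with unique labels. Our results concern what individual constraints can reveal, whatever the cost of aligning with the whole net.

Robustness is a discrete analogue of linear regularity for intersections of convex sets [19]. Splitting a word into factors that can be reconnected cheaply is a familiar idea in the testing of regular languages [20] and in bounded repair [21]. On the side of nets, we rely on the concurrency theorem of [7] and the domination property of [8]. Prinz et al. [22] study what must be added to pairwise concurrency to decide coverability in acyclic sound free-choice nets. Our structured nets follow the hierarchical composition of state machines and marked graphs used for separable nets [23].

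## 6 Conclusion and future work

An equivalent declarative specification can understate the deviation of a trace by an arbitrary factor. For sound free-choice nets without self-loops, two additional templates remove this defect whenever the standard repertoire can do so, and a Helly property of the loops identifies these nets. The resulting factor is polynomial. On structured nets it is quadratic, which is optimal for finite repertoires.

Several questions remain. The factor for hub-Helly free-choice nets lies between $\Omega(n^2)$ and $O(n^5)$ in the worst case, and we have shown only a lower bound on the complexity of recognizing these nets. We have not treated self-loops, silent transitions or repeated labels. Finally, our bounds are worst-case guarantees, and we have not measured the factors that arise on real event logs.
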